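\documentclass[notitlepage,11pt,reqno]{amsart}
\usepackage{amssymb,bm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\Act}{\mathbb{U}}
\newcommand{\Uadm}{\mathfrak{U}}
\newcommand{\sF}{\mathfrak{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\bz}{{\bm\zeta}}
\newcommand{\vn}{\hat v_n^{*,h}}
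\newcommand{\transp}{^{\mathsf T}}

\begin{document}

\title[Finite models for regime-switching diffusions]
{A Short Proof of Near Optimality of Finite Models\\
for Drift-Controlled Regime-Switching Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pradhan and Rathia showed that policies computed from quantized
Euler--Maruyama models are asymptotically optimal for the finite-horizon
control of a regime-switching diffusion. We give a short, elementary proof in
their setting: the data are bounded and Lipschitz in the state, and neither the
diffusion matrix nor the switching rates are controlled. An arbitrary control
is discretized by drawing each action at random from those used during the
preceding time step. One Gr\"onwall estimate then handles the time
discretization, and one backward induction handles the quantization. For the
value function and for the interpolated optimal actions of the chain, the
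time-discretization error is $O(h^{1/2})$, in place of $O(h^{\gamma/2})$ with
$\gamma<1/2$, and the diffusion may degenerate. A supplementary argument treats
policies evaluated at the true state. These are asymptotically optimal under
local nondegeneracy, with error $O(h^{1/4})$ under uniform nondegeneracy.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

To compute a control for a regime-switching diffusion process (RSDP), one
usually discretizes time, groups the states into finitely many cells, and solves
the resulting Markov decision process (MDP). The procedure is justified only if
the policy it returns performs almost optimally in the original system. For the
finite-horizon cost with state-dependent switching, this is the concluding
theorem of Pradhan and Rathia \cite[Theorem~6.8]{PR}.

\medskip\noindent
\textbf{Background and related work.}
The proof in \cite{PR} begins by producing a Lipschitz $\varepsilon$-optimal
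Markov policy, which can then be frozen on the time grid. This step uses the
existence of an optimal Markov control, Sobolev estimates for coupled parabolic
systems, continuity of the cost in the Borkar topology, and a density theorem.
A strong convergence theorem for the Euler--Maruyama scheme follows. Finally,
the finite models are linked to the Euler--Maruyama chain through two auxiliary
families of MDPs, along the lines of Saldi, Y\"uksel and Linder \cite{SYL}.

For diffusions without switching, the classical tools are weak convergence
\cite{KD} and regularization of the value function \cite{Kr,JPR}. The latter
gives order $1/4$ for piecewise constant controls, even when the diffusion
matrix is controlled. Near optimality of controls obtained from Euler schemes is
studied in \cite{KLP}, in \cite{PY} for McKean--Vlasov dynamics, and in
\cite{DPY} under partial observation. Closest in method to our treatment of time
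is the work of Bokanowski, Chassagneux, Li and Reisinger \cite{BCLR}. They use a
Filippov-type convexity condition to match the averaged drift of a control by a
piecewise constant one, and obtain order $1/4$ for path-dependent mean field
problems. Lauri\`ere and Talbi \cite[Section~3.4]{LT} adapt that argument and
reach order $1/2$ in the Markovian case. Thus the exponent $1/2$ is not new for
drift control without switching. Error bounds for feedback policies, in an
entropy-regularized problem with smooth uniformly elliptic coefficients, are
given in \cite{PZZ}.

Our ingredients also have precedents. Delaying a relaxed control by one step is
familiar from proofs of the chattering lemma \cite{KD}. Strong convergence of
dynamics with actions sampled from a regular relaxed feedback is proved in
\cite{JOZ,CL}. Stopping at the first disagreement of two regime processes is the
device used in \cite{PR}, where it is credited to \cite[Chapter~5]{NYZ}. Passing
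locally uniform convergence through the dynamic programming recursion is in the
spirit of Langen \cite{La}.

\medskip\noindent
\textbf{Objective of the paper.}
We give a self-contained proof of \cite[Theorem~6.8]{PR}, together with the
value and policy estimates leading to it
\cite[Theorems~6.3, 6.4 and~6.7]{PR}. The results of \cite[Sections~3--5]{PR},
on the Borkar topology and on structured policies for several cost criteria, are
neither used nor reproved.

\medskip\noindent
\textbf{Main contributions.}
As in \cite[Section~6]{PR}, the data are bounded and Lipschitz in the state, and
the action enters only the drift and the running cost.
\begin{itemize}
\item \textbf{Time discretization without regular policies.}
Delay and sampling, used together, turn \emph{every} admissible control into a
control of the Euler--Maruyama chain with the same cost up to $O(\sqrt h)$. We
therefore need no optimal control in continuous time, no partial differential
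equation, no topology on policies and no convexity condition.
\item \textbf{Quantization in one step.}
The finite models are compared directly with the chain, with no intermediate
MDP.
\item \textbf{A stronger conclusion.}
For the value and for interpolated actions, the rate $h^{\gamma/2}$,
$\gamma<1/2$, of \cite{PR} improves to $h^{1/2}$. Nondegeneracy and Lipschitz
continuity of the cost in the action are not needed for this.
\end{itemize}

\medskip\noindent
\textbf{Organization of the paper.}
Section~\ref{S-model} fixes the model. Sections~\ref{S-time} and~\ref{S-space}
contain the whole proof of the main result, Theorem~\ref{T-main}. Besides basic
stochastic calculus, they use only two textbook facts on measurability.
Section~\ref{S-feedback} and the appendix are a supplement. They show that,
under the nondegeneracy assumed in \cite{PR}, asymptotic optimality persists
when the policy reads the true state.

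\section{Description of the problem}\label{S-model}

The action space $\Act$ is a compact metric space, $\cP(\Act)$ is the set of
probability measures on it, and $\bS=\{1,\dots,N\}$ is the set of regimes.
Points of $\cX=\Rd\times\bS$ are written $z=(x,i)$. A \emph{basis} is a filtered
probability space $(\Omega,\sF,(\sF_t),\Prob)$, satisfying the usual conditions,
that carries a $d$-dimensional Wiener process $W$ and an independent Poisson
random measure $\cN$ on $\RR_+\times\RR_+$ with Lebesgue intensity. The pair
$(W,\cN)$ is adapted, and its increments after time $t$ are independent of
$\sF_t$. An \emph{admissible control} is a progressively measurable
$\cP(\Act)$-valued process $U$ on some basis. We write $U\in\Uadm$. Actions are
identified with point masses, and $f(z,\mu)=\int f(z,\zeta)\,\mu(d\zeta)$ for
$f\in\{b,c\}$, the drift and the running cost.

The controlled RSDP $Z_t=(X_t,S_t)$ solves
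\begin{equation}\label{E-sde}
dX_t=b(Z_t,U_t)\,dt+\sigma(Z_t)\,dW_t,\qquad
dS_t=\int_{\RR_+}\phi(X_t,S_{t-},u)\,\cN(dt,du).
\end{equation}
The function $\phi$ encodes a rate matrix $\mathbb M(x)=(m_{ij}(x))$ as in
\cite{PR}. Fix disjoint intervals $[a_{ij},a_{ij}+\sup m_{ij})\subset\RR_+$,
$i\ne j$. Put $\phi(x,i,u)=j-i$ if $a_{ij}\le u<a_{ij}+m_{ij}(x)$ for some
$j\neq i$, and $\phi(x,i,u)=0$ otherwise. Then
\begin{equation}\label{E-phi}
\operatorname{Leb}\{u:\phi(x,i,u)\ne\phi(y,i,u)\}
\le\sum_{j\ne i}|m_{ij}(x)-m_{ij}(y)|.
\end{equation}

\subsection{Assumptions}
\begin{itemize}
\item[(B1)] The coefficients $b\colon\cX\times\Act\to\Rd$,
$\sigma\colon\cX\to\RR^{d\times d}$ and $m_{ij}\colon\Rd\to\RR$ are bounded,
continuous, and Lipschitz in $x$ uniformly in the other variables.
\item[(B2)] The same holds for the running cost $c\colon\cX\times\Act\to\RR$ and
the terminal cost $c_T\colon\cX\to\RR$.
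\end{itemize}
Both follow from the hypotheses of \cite[Section~6]{PR}. Under (B1), equation
\eqref{E-sde} has a unique solution, obtained by solving a Lipschitz equation
between the finitely many possible switching times in each bounded interval. The
next condition is a standing assumption in \cite{PR}, whose label we keep. Our
main result does not require it.
\begin{itemize}
\item[(A3)] The matrix $\sigma(z)$ is invertible, and $\sigma^{-1}$ is locally
bounded.
\end{itemize}

\subsection{Cost criterion}
For a horizon $T>0$ and $Z_0=z$, let
\[
\cJ_T^U(z)=\Exp\Bigl[\int_0^Tc(Z_t,U_t)\,dt+c_T(Z_T)\Bigr],\qquad
\cJ_T^*(z)=\inf_{U\in\Uadm}\cJ_T^U(z).
\]
Under (A3), the infimum is the same if $U$ is required to be adapted to $Z$, as
it is in \cite{PR}; see Remark~\ref{R-class}. The problem is to bound
$\cJ_T^U-\cJ_T^*$ when $U$ comes from a finite model.

\subsection*{Notation}
The letter $C$, and the constants implicit in $O(\cdot)$, depend only on $T$,
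$d$, $N$ and the bounds and Lipschitz constants in (B1)--(B2). We write
$\|\cdot\|_2$ for the norm of $L^2(\Prob)$. The time step is
$h\in(0,1\wedge T]$, and
\[
t_k=kh,\qquad K=\lfloor T/h\rfloor,\qquad I_k=[t_k,t_{k+1})\cap[0,T],\qquad
\Delta W_k=W_{t_{k+1}}-W_{t_k}.
\]
The functions $b,\sigma,c,c_T$ are Lipschitz, uniformly in the action, for the
metric
\[
\rho\bigl((x,i),(y,j)\bigr)=1\wedge\bigl(|x-y|+\Ind_{\{i\ne j\}}\bigr).
\]
Since the coefficients are bounded,
$\Exp|X_t-X_s|^2+\Prob(S_t\ne S_s)\le C|t-s|$ on $[0,T]$. Hence, under every
control and for $X_0=x$,
\begin{equation}\label{E-basic}
\|\rho(Z_s,Z_t)\|_2\le C\sqrt{|t-s|},\qquad
\Prob(|X_t|>R)\le C(1+|x|^2)R^{-2}.
\end{equation}

\section{Markov chain approximation}\label{S-time}

\subsection{The Euler--Maruyama chain}
An \emph{action sequence} $\bz=(\zeta_k)_{k<K}$ consists of $\Act$-valued,
$\sF_{t_k}$-measurable random variables $\zeta_k$. It drives the chain
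$Z_k^h=(X_k^h,S^h_{t_k})$, started at $Z^h_0=z$ and defined by
\begin{equation}\label{E-euler}
\begin{aligned}
X_{k+1}^h&=X_k^h+h\,b(Z_k^h,\zeta_k)+\sigma(Z_k^h)\,\Delta W_k,\\
dS_t^h&=\int_{\RR_+}\phi(X_k^h,S_{t-}^h,u)\,\cN(dt,du),\qquad t_k<t\le t_{k+1}.
\end{aligned}
\end{equation}
The chain obeys \eqref{E-basic} at the grid times. Its cost and its transition
operator are
\begin{align*}
\cJ_{T,h}^{\bz}(z)&=\Exp\Bigl[\sum_{k<K}h\,c(Z_k^h,\zeta_k)+c_T(Z_K^h)\Bigr],\\
P_hf(x,i,\zeta)&=\sum_{j\in\bS}\bigl(e^{h\mathbb M(x)}\bigr)_{ij}\,
\Exp f\bigl(x+h\,b(x,i,\zeta)+\sigma(x,i)W_h,\,j\bigr).
\end{align*}
Set $V_K=c_T$ and, for $k=K-1,\dots,0$,
\begin{equation}\label{E-dp}
Q_k=hc+P_hV_{k+1},\qquad V_k=\min_{\zeta\in\Act}Q_k(\cdot,\zeta),\qquad
A_k=Q_k-V_k\ge0.
\end{equation}
These functions are bounded and continuous, by dominated convergence and
compactness of $\Act$. Conditioning on $\sF_{t_k}$ gives
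$\Exp A_k(Z_k^h,\zeta_k)
=\Exp[h\,c(Z_k^h,\zeta_k)+V_{k+1}(Z_{k+1}^h)-V_k(Z_k^h)]$. Summing over $k$, we
obtain the usual verification identity, valid on every basis:
\begin{equation}\label{E-verify}
\cJ_{T,h}^{\bz}(z)=V_0(z)+\sum_{k<K}\Exp A_k(Z_k^h,\zeta_k).
\end{equation}

A \emph{Markov policy} is a Borel map $v\colon\{0,\dots,K-1\}\times\cX\to\Act$.
It generates the action sequence $\zeta_k=v(k,Z_k^h)$, whose cost we denote by
$\cJ_{T,h}^v$. A continuous function on $\cX\times\Act$ has a Borel minimizing
selector \cite[Appendix~D]{HL}, so there is a policy $v^{*,h}$ with
$A_k(z,v^{*,h}(k,z))=0$ for all $k$ and $z$. By \eqref{E-verify}, this policy is
optimal and $V_0$ is the value of the chain.

We pass between discrete and continuous time in the following two ways.

\begin{definition}[Interpolation]\label{D-interp}
The \emph{interpolation} of $\bz$ is the control equal to $\zeta_k$ on $I_k$ for
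$k<K$, and to a fixed action on $I_K$. For a Markov policy $v$, we denote by
$\cJ_T^v$ the cost in \eqref{E-sde} of the interpolation of
$\zeta_k=v(k,Z_k^h)$.
\end{definition}

Thus the diffusion and the chain are driven by the same noise and the same
control process. This is the convention of \cite[Corollary~6.1]{PR}, on which
the near-optimality theorems there are built.

\begin{definition}[Delayed sampling]\label{D-sample}
Let $U\in\Uadm$ and $\bar U_k=h^{-1}\int_{I_k}U_t\,dt\in\cP(\Act)$ for $k<K$.
The \emph{delayed sample} of $U$ is the action sequence in which $\zeta_0$ is a
fixed action and $\zeta_{k+1}$ is drawn at random from $\bar U_k$.
\end{definition}

To be precise, there is a Borel map $\Psi\colon\cP(\Act)\times[0,1]\to\Act$ such
that $\Psi(\mu,\xi)$ has law $\mu$ when $\xi$ is uniform
\cite[Lemma~3.22]{Ka}. Adjoin independent uniform variables
$\xi_1,\dots,\xi_{K-1}$, independent of the original $\sigma$-field $\sF$. Add
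$\xi_k$ to the filtration at time $t_k$, and put
$\zeta_{k+1}=\Psi(\bar U_k,\xi_{k+1})$. The enlarged space is again a basis,
$\bz$ is an action sequence on it, and $Z$ and $\cJ_T^U$ are unchanged.

\subsection{A stability estimate}
A process that nearly satisfies \eqref{E-euler} stays close to the chain.

\begin{lemma}\label{L-stab}
Assume \textup{(B1)}. Let $Z^h$ be the chain driven by $\bz$ from $(x,i)$. Let
$\tilde Z=(\tilde X,\tilde S)$ be an adapted c\`adl\`ag process with
$\tilde S_0=i$ and
$d\tilde S_t=\int\phi(\tilde X_{t-},\tilde S_{t-},u)\,\cN(dt,du)$. Suppose that
the residual
\[
D_t=\tilde X_t-x-\sum_{l<k}\bigl[h\,b(\tilde Z_{t_l},\zeta_l)
+\sigma(\tilde Z_{t_l})\Delta W_l\bigr],\qquad t\in I_k,\quad k\le K,
\]
satisfies $\|D_t\|_2\le\delta$ for all $t\le T$. Then
$\Exp\rho(\tilde Z_{t_k},Z_k^h)\le C\delta$ for all $k\le K$.
\end{lemma}

\begin{proof}
Let $\theta=\inf\{t\le t_K:\tilde S_t\ne S_t^h\}$, with $\inf\emptyset=\infty$,
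and put
\[
e_k=\sup_{t\in I_k}\bigl\|\Ind_{\{\theta>t_k\}}(\tilde X_t-X_k^h)\bigr\|_2 .
\]
For $t\in I_k$, on the event $\{\theta>t_k\}$,
\[
\tilde X_t-X_k^h=D_t+\sum_{l<k}\Ind_{\{\theta>t_l\}}
\Bigl[h\bigl(b(\tilde Z_{t_l},\zeta_l)-b(Z_l^h,\zeta_l)\bigr)
+\bigl(\sigma(\tilde Z_{t_l})-\sigma(Z_l^h)\bigr)\Delta W_l\Bigr].
\]
We bound the $L^2$ norm of the right-hand side over the whole space. The event
$\{\theta>t_l\}$ belongs to $\sF_{t_l}$, so the Brownian terms are orthogonal,
and on this event the regimes agree at time $t_l$. Hence (B1) gives
$e_k^2\le3\delta^2+Ch\sum_{l<k}e_l^2$. By the discrete Gr\"onwall inequality,
$e_k\le C\delta$.

If $\theta\in(t_k,t_{k+1}]$, then $\cN$ has an atom $(t,u)$ with $t$ in this
interval and
$\phi(\tilde X_{t-},\tilde S_{t-},u)\ne\phi(X_k^h,\tilde S_{t-},u)$. Counting
such atoms by the compensation formula and \eqref{E-phi}, we get
\[
\Prob(\theta\le t_K)\le C\sum_{k<K}\int_{I_k}
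\Exp\bigl[\Ind_{\{\theta>t_k\}}|\tilde X_t-X_k^h|\bigr]\,dt\le C\delta .
\]
Finally, $\Exp\rho(\tilde Z_{t_k},Z_k^h)\le e_k+\Prob(\theta\le t_K)$, because
$\rho\le1$.
\end{proof}

\subsection{Convergence of costs and value functions}

\begin{lemma}\label{L-compare}
Assume \textup{(B1)--(B2)}. Suppose that $U$ is the interpolation of $\bz$, or
that $\bz$ is the delayed sample of $U$. If $Z_0=Z_0^h=z$, then
\[
\max_{k\le K}\Exp\rho(Z_{t_k},Z_k^h)\le C\sqrt h
\qquad\text{and}\qquad
|\cJ_T^U(z)-\cJ_{T,h}^{\bz}(z)|\le C\sqrt h .
\]
\end{lemma}

\begin{proof}
We claim that, for $f\in\{b,c\}$, $k\le K$ and $t\in I_k$,
\begin{equation}\label{E-track}
\Bigl\|\int_0^tf(Z_s,U_s)\,ds-h\sum_{l<k}f(Z_{t_l},\zeta_l)\Bigr\|_2\le C\sqrt h .
\end{equation}
For an interpolation, $U_s=\zeta_l$ on $I_l$, and the claim follows from
\eqref{E-basic}. For a delayed sample, discard the term $l=0$ and the integral
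over $[t_{k-1}\vee0,t]$, which are bounded by $Ch$. What remains is
\[
\sum_{l=1}^{k-1}\int_{I_{l-1}}\bigl[f(Z_s,U_s)-f(Z_{t_l},U_s)\bigr]ds
+h\sum_{l=1}^{k-1}\bigl[f(Z_{t_l},\bar U_{l-1})-f(Z_{t_l},\zeta_l)\bigr].
\]
The first sum has norm at most $C\sqrt h$, by \eqref{E-basic}. Given $\sF$, the
brackets in the second sum are independent, bounded and centered. That term
therefore has norm at most $Ch\sqrt K\le C\sqrt h$, which proves
\eqref{E-track}.

By the It\^o isometry and \eqref{E-basic}, we also have
\[
\Bigl\|\int_0^t\sigma(Z_s)\,dW_s-\sum_{l<k}\sigma(Z_{t_l})\Delta W_l\Bigr\|_2
\le C\sqrt h .
\]
Together with \eqref{E-track} for $f=b$, this shows that Lemma~\ref{L-stab}
applies to $\tilde Z=Z$ with $\delta=C\sqrt h$. The first assertion follows. For
the second, \eqref{E-track} with $f=c$ and $t=T$ yields
\[
|\cJ_T^U(z)-\cJ_{T,h}^{\bz}(z)|\le C\sqrt h
+Ch\sum_{k<K}\Exp\rho(Z_{t_k},Z_k^h)+C\,\Exp\rho(Z_T,Z_K^h).
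\]
This is at most $C\sqrt h$, by the first assertion and \eqref{E-basic}.
\end{proof}

\begin{theorem}[Error of the time discretization]\label{T-time}
Assume \textup{(B1)--(B2)}. For every $z\in\cX$ and every Markov policy $v$,
\[
|V_0(z)-\cJ_T^*(z)|\le C\sqrt h,\qquad
0\le\cJ_T^v(z)-\cJ_T^*(z)\le\cJ_{T,h}^v(z)-V_0(z)+C\sqrt h .
\]
In particular, the interpolation of any optimal policy of the chain is
$C\sqrt h$-optimal for the RSDP.
\end{theorem}

\begin{proof}
Let $U\in\Uadm$ have delayed sample $\bz$. By Lemma~\ref{L-compare} and
\eqref{E-verify},
\[
\cJ_T^U\ge\cJ_{T,h}^{\bz}-C\sqrt h\ge V_0-C\sqrt h .
\]
Take the infimum over $U$, and apply Lemma~\ref{L-compare} once more, now to the
interpolation of $v$. This gives
\[
V_0-C\sqrt h\le\cJ_T^*\le\cJ_T^v\le\cJ_{T,h}^v+C\sqrt h .
\]
The second assertion follows, and the choice $v=v^{*,h}$ gives the first.
\end{proof}

Theorem~\ref{T-time} contains \cite[Theorems~6.3 and~6.4]{PR}, since
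$\sqrt h\le h^{\gamma/2}$.

\section{Finite state approximation}\label{S-space}

\subsection{The finite models}
Fix $h$. For each $n$, take a finite Borel partition of $\Rd$, and let $B_n(x)$
be the cell containing $x$. We require only that
\begin{equation}\label{E-mesh}
\lim_{n\to\infty}\,\sup_{|x|\le R}\operatorname{diam}B_n(x)=0
\qquad\text{for every }R>0 .
\end{equation}
On each cell $B$ choose probability measures $\nu_{n,B}$ and $\nu'_{n,B}$. Let
\[
\Pi_nf(x,i,\zeta)=\int f(y,i,\zeta)\,\nu_{n,B_n(x)}(dy),
\]
and define $\Pi_n'$ in the same way from $\nu'_{n,B}$. The finite model
$\widehat{\mathcal M}_{h,n}$ has the states $(B,i)$. Its probability of moving
to $(B',j)$ is $\Pi_nP_h\Ind_{B'\times\{j\}}$, its one-stage cost is $h\Pi_nc$,
and its terminal cost is $\Pi'_nc_T$. We regard functions of $(B,i)$ as
functions on $\cX$ that are constant on cells. The dynamic programming equations
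of the model then read
\begin{equation}\label{E-dpn}
V_K^n=\Pi_n'c_T,\qquad Q_k^n=\Pi_n\bigl(hc+P_hV_{k+1}^n\bigr),\qquad
V_k^n=\inf_{\zeta\in\Act}Q_k^n(\cdot,\zeta).
\end{equation}
Let $\vn$ be any Markov policy, constant on cells, such that
\begin{equation}\label{E-greedy}
Q_k^n\bigl(z,\vn(k,z)\bigr)\le V_k^n(z)+1/n\qquad\text{for all }k<K,\ z\in\cX.
\end{equation}
Every optimal policy obtained by minimizing in \eqref{E-dpn} qualifies. We allow
the tolerance $1/n$ because the infimum need not be attained when $\sigma$
degenerates.

The models of \cite[Section~6.2]{PR} are of this form. There, compact sets
$\cK_n\subset\operatorname{int}\cK_{n+1}$ exhausting $\Rd$ are cut into cells of
vanishing diameter, and $\nu'_{n,B}$ is the point mass at the grid point of $B$.
The complement $\cK_n^c$ is one further cell, represented by a pseudo-state.

\subsection{Asymptotic optimality}
For a Markov policy $v$, put
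\[
\ell_R(v)=\sum_{k<K}\ \sup_{|x|\le R,\ i\in\bS}A_k\bigl(x,i,v(k,x,i)\bigr).
\]

\begin{lemma}\label{L-finite}
Assume \textup{(B1)--(B2)} and \eqref{E-mesh}, and fix $h$. As $n\to\infty$, we
have $\ell_R(\vn)\to0$ for every $R$. Moreover, $V_0^n\to V_0$ and
$\cJ_{T,h}^{\vn}\to V_0$ uniformly on compact sets.
\end{lemma}

\begin{proof}
For Borel functions on $\cX$ or $\cX\times\Act$, write $f_n\Rightarrow f$ if the
$f_n$ are uniformly bounded, $f$ is continuous, and $f_n\to f$ uniformly on
compact sets. Each operation in \eqref{E-dpn} respects this convergence.
\begin{itemize}
\item We have $P_hf_n\Rightarrow P_hf$. Indeed, for $|x|\le R$ and any $L>0$,
\eqref{E-basic} gives
\[
|P_h(f_n-f)(x,i,\zeta)|\le\sup_{|y|\le L,\,j\in\bS}|f_n-f|(y,j)
+C(1+R^2)L^{-2}\|f_n-f\|_\infty .
\]
\item We have $\Pi_nf_n\Rightarrow f$ and $\Pi'_nf_n\Rightarrow f$, by
\eqref{E-mesh} and the uniform continuity of $f$ on compact sets.
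\item We have $\inf_\zeta f_n\Rightarrow\min_\zeta f$, since $\Act$ is compact.
\end{itemize}
Backward induction in \eqref{E-dp} and \eqref{E-dpn} now gives
$V_k^n\Rightarrow V_k$ and $Q_k^n\Rightarrow Q_k$. By \eqref{E-greedy},
\[
0\le A_k\bigl(z,\vn(k,z)\bigr)\le2\sup_{\zeta\in\Act}|Q_k^n-Q_k|(z,\zeta)+1/n ,
\]
so $\ell_R(\vn)\to0$. Finally, \eqref{E-verify} and \eqref{E-basic} give
\[
0\le\cJ_{T,h}^{\vn}(x,i)-V_0(x,i)
\le\ell_R(\vn)+C(1+|x|^2)R^{-2}\sum_{k<K}\|A_k\|_\infty .
\]
Let $n\to\infty$, and then $R\to\infty$.
\end{proof}

The same proof applies from any initial stage $k$, which gives
\cite[Theorem~6.7]{PR}. We can now prove the main result.

\begin{theorem}[Near optimality of finite models]\label{T-main}
Assume \textup{(B1)--(B2)} and \eqref{E-mesh}. Let $\vn$ satisfy
\eqref{E-greedy}, and apply it to the RSDP as in Definition~\ref{D-interp}.
Then, for every compact set $\cK\subset\Rd$,
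\[
\limsup_{n\to\infty}\ \sup_{z\in\cK\times\bS}
\Bigl(\bigl|\cJ_T^{\vn}(z)-\cJ_T^*(z)\bigr|
+\bigl|V_0^n(z)-\cJ_T^*(z)\bigr|\Bigr)\le C\sqrt h ,
\]
where $C$ does not depend on $h$ or $\cK$. In particular,
\[
\lim_{h\to0}\ \limsup_{n\to\infty}\ \sup_{z\in\cK\times\bS}
\bigl|\cJ_T^{\vn}(z)-\cJ_T^*(z)\bigr|=0 .
\]
\end{theorem}

\begin{proof}
Apply Theorem~\ref{T-time} with $v=\vn$, and let $n\to\infty$ using
Lemma~\ref{L-finite}.
\end{proof}

\begin{remark}
The last display is \cite[Theorem~6.8]{PR}. The inner limit there has to be read
as an upper limit. That is what its proof controls, and the choice among tied
minimizers may vary with $n$.
\end{remark}

\begin{remark}
One may allow $\cP(\Act)$-valued actions in the chain and in the finite models.
It suffices to apply our results with the compact action space $\cP(\Act)$.
Assumptions (B1)--(B2) persist, and $\cJ_T^*$ is unchanged, because a measure on
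$\cP(\Act)$ acts on $b$ and $c$ through its barycenter.
\end{remark}

\section{Application: feedback from the true state}\label{S-feedback}

In Definition~\ref{D-interp} the policy reads the state of the chain. One may
instead let it read the state of the diffusion:
\begin{equation}\label{E-feedback}
U_t=v(k,Z_{s(t)}),\qquad t\in I_k,\quad k<K,
\end{equation}
with a fixed action on $I_K$. We allow both $s(t)=t_k$ (sample and hold) and
$s(t)=t$ (a Markov control). In the first case, \eqref{E-sde} is solved step by
step. In the second, it is well posed under (B1) and (A3); see
\cite[Chapter~5]{ABG}. Our estimate holds for any solution.

Since $v$ may be discontinuous, \eqref{E-feedback} need not resemble the
interpolation of $v$. The next lemma shows that a good action at one state is
nevertheless good at nearby states. Below, $C_R$ may depend also on a bound for
$\sigma^{-1}$ on $\{|x|\le R+1\}$, and depends on $R$ only through that bound.

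\begin{lemma}\label{L-reg}
Assume \textup{(B1)--(B2)} and \textup{(A3)}. Then $0\le A_k\le Ch$ for all
$k<K$. If $t_{k+1}+2\sqrt h\le t_K$, then
\[
|A_k(z,\zeta)-A_{k+1}(z',\zeta)|\le C_R\bigl(h^{5/4}+h^{3/4}\rho(z,z')\bigr)
\]
for all $\zeta\in\Act$, $z'\in\cX$ and $z=(x,i)$ with $|x|\le R$.
\end{lemma}

The proof is given in Appendix~\ref{S-app}.

\begin{theorem}\label{T-feedback}
Assume \textup{(B1)--(B2)} and \textup{(A3)}. Let $v$ be a Markov policy and let
$U$ be given by \eqref{E-feedback}. Then, for all $R>0$ and $(x,i)\in\cX$,
\begin{equation}\label{E-fb}
0\le\cJ_T^U(x,i)-\cJ_T^*(x,i)\le\ell_R(v)+C_Rh^{1/4}+C(1+|x|^2)R^{-2}.
\end{equation}
Consequently, under \eqref{E-mesh}, the last assertion of Theorem~\ref{T-main}
also holds when $\vn$ is applied through \eqref{E-feedback}. If $\sigma^{-1}$ is
bounded, the upper limit over $n$ is at most $Ch^{1/4}$, and $v^{*,h}$ applied
through \eqref{E-feedback} is $Ch^{1/4}$-optimal on $\cX$. In these two bounds,
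$C$ depends also on $\|\sigma^{-1}\|_\infty$.
\end{theorem}

\begin{proof}
Let $\bz$ be the delayed sample of $U$, and $Z^h$ the chain it drives. By
Lemma~\ref{L-compare}, Theorem~\ref{T-time} and \eqref{E-verify},
\[
\cJ_T^U-\cJ_T^*\le C\sqrt h+\sum_{k<K}\Exp A_k(Z_k^h,\zeta_k).
\]
As $A_k\le Ch$, the terms with $k=0$ or $t_k+2\sqrt h>t_K$ contribute at most
$C\sqrt h$. Consider any other term, and write its index as $k+1$. The state
$Z^h_{k+1}$ is determined by $\sF$ and $\xi_1,\dots,\xi_k$. Integrating out
$\xi_{k+1}$ therefore gives
\[
\Exp A_{k+1}(Z_{k+1}^h,\zeta_{k+1})
=\frac1h\int_{I_k}\Exp A_{k+1}(Z_{k+1}^h,U_t)\,dt .
\]
For $t\in I_k$, Lemma~\ref{L-compare} and \eqref{E-basic} give
$\Exp\rho(Z_{s(t)},Z_{k+1}^h)\le C\sqrt h$. On the event $\{|X_{s(t)}|\le R\}$,
apply Lemma~\ref{L-reg} with $z=Z_{s(t)}$, $z'=Z^h_{k+1}$ and $\zeta=U_t$. On
its complement, use $A_{k+1}\le Ch$. We obtain
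\[
\Exp A_{k+1}(Z_{k+1}^h,U_t)\le\sup_{|y|\le R,\,j\in\bS}A_k\bigl(y,j,v(k,y,j)\bigr)
+C_Rh^{5/4}+Ch(1+|x|^2)R^{-2}.
\]
Summing over $k$ proves \eqref{E-fb}.

For $v=\vn$, let $n\to\infty$ using Lemma~\ref{L-finite}, then $h\to0$, and then
$R\to\infty$. If $\sigma^{-1}$ is bounded, $C_R$ does not depend on $R$, so we
may let $R\to\infty$ with $h$ fixed. This also covers $v^{*,h}$, since
$\ell_R(v^{*,h})=0$.
\end{proof}

\begin{remark}\label{R-class}
The controls \eqref{E-feedback} are adapted to $Z$. Take $v=v^{*,h}$ and
$s(t)=t_k$ in \eqref{E-fb}, and let $h\to0$ and then $R\to\infty$. It follows
that, under (A3), the infimum of the cost over $Z$-adapted controls is
$\cJ_T^*$.
\end{remark}

\section{Conclusion}

For bounded Lipschitz data with uncontrolled diffusion matrix and switching
rates, near optimality of finite models follows from delayed sampling, a
stability estimate and a backward induction. The time-discretization error is
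$O(\sqrt h)$ for values and for interpolated actions, with no nondegeneracy. For
these finite-horizon statements, this provides the extension to degenerate
dynamics asked for in the conclusion of \cite{PR}. For feedback from the true
state, we proved convergence under (A3), and a rate only under uniform
nondegeneracy. We do not claim that either exponent is sharp.

\appendix
\section{Proof of Lemma~\ref{L-reg}}\label{S-app}

We freeze the diffusion matrix and compare dyadic scales, as in the classical
proofs of interior gradient estimates.

\medskip\noindent
\textbf{Step 1: a Lipschitz bound.}
Run the chain from $(y,i)$ under $v^{*,h}$, and let $\bz$ be its actions. Let
$\tilde S$ be its regime process, and let $\tilde X_t$ be its position at stage
$k$ for $t\in I_k$. Lemma~\ref{L-stab} applies with $D_t=y-x$, so
\[
V_0(x,i)\le\cJ_{T,h}^{\bz}(x,i)\le V_0(y,i)+C|x-y| .
\]
Exchanging $x$ and $y$, and shortening the horizon, we get
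\begin{equation}\label{E-lip}
|V_k(x,i)-V_k(y,i)|\le C|x-y|,\qquad k\le K .
\end{equation}

\medskip\noindent
\textbf{Step 2: freezing.}
For $r\ge1$, $k+r\le K$ and $\tau=rh$, we claim that
\begin{equation}\label{E-freeze}
\bigl|V_k(y,i)-\Exp V_{k+r}\bigl(y+\sigma(x,i)W_\tau,i\bigr)\bigr|
\le C\bigl(\tau+|x-y|^2\bigr).
\end{equation}
Start the optimally controlled chain from $(y,i)$ at stage $k$. The running cost
over $r$ steps and the probability of a switch are both $O(\tau)$. Hence
$V_k(y,i)=\Exp V_{k+r}(X_{k+r}^h,i)+O(\tau)$. By \eqref{E-basic},
$\|\sigma(Z_l^h)-\sigma(x,i)\|_2\le C(\sqrt\tau+|x-y|)$ for $k\le l<k+r$, and so
\[
\bigl\|X_{k+r}^h-y-\sigma(x,i)(W_{t_{k+r}}-W_{t_k})\bigr\|_2
\le C\tau+C\sqrt\tau\,|x-y| .
\]
Now \eqref{E-freeze} follows from \eqref{E-lip}. Taking $r=1$ and $x=y$, and
using \eqref{E-lip} again, we also get
\begin{equation}\label{E-timereg}
\|V_k-V_{k+1}\|_\infty\le C\sqrt h .
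\end{equation}

\medskip\noindent
\textbf{Step 3: reduction to a gradient estimate.}
Fix $(x,i)$ and let $F_j(y)=\Exp V_{k+1}(y+\sigma(x,i)W_h,j)$. These functions
are Lipschitz by \eqref{E-lip}, and $e^{h\mathbb M(x)}=\mathrm{Id}+O(h)$.
Therefore
\begin{equation}\label{E-Q}
Q_k(x,i,\zeta)=q+h\,c(x,i,\zeta)+F_i\bigl(x+h\,b(x,i,\zeta)\bigr)-F_i(x)+O(h^2),
\end{equation}
where $q=\sum_j(e^{h\mathbb M(x)})_{ij}F_j(x)$ does not depend on $\zeta$. Thus
$|Q_k(x,i,\cdot)-q|\le Ch$, and $A_k\le Ch$. This also proves the second
assertion of the lemma when $\rho(z,z')=1$. From now on, let $z'=(y,i)$ and
$|x|,|y|\le R+1$, with $\rho(z,z')=|x-y|$.

For a bounded Borel function $F$ and an invertible matrix $\Sigma$,
differentiation of the Gaussian density gives
\begin{equation}\label{E-gauss}
\nabla_y\,\Exp F(y+\Sigma W_\tau)
=\tau^{-1}(\Sigma^{-1})\transp\,\Exp\bigl[F(y+\Sigma W_\tau)W_\tau\bigr].
\end{equation}
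Define
\[
g_k^r(x)=\nabla_y\,\Exp V_{k+r}\bigl(y+\sigma(x,i)W_{rh},i\bigr)\Big|_{y=x},
\qquad H(x,\zeta,p)=c(x,i,\zeta)+b(x,i,\zeta)\cdot p .
\]
Then $|g_k^r|\le C$ by \eqref{E-lip}, and $g_k^1(x)=\nabla F_i(x)$. By
\eqref{E-lip} and \eqref{E-gauss}, $\nabla F_i$ has Lipschitz constant at most
$C_Rh^{-1/2}$. A Taylor expansion in \eqref{E-Q} now yields
\[
\Bigl|A_k(x,i,\zeta)-h\Bigl[H\bigl(x,\zeta,g_k^1(x)\bigr)
-\min_{\zeta'\in\Act}H\bigl(x,\zeta',g_k^1(x)\bigr)\Bigr]\Bigr|\le C_Rh^{3/2}.
\]
For bounded $p$, the function $H$ is Lipschitz in $(x,p)$, uniformly in $\zeta$.
It therefore remains to prove that
\begin{equation}\label{E-grad}
|g_k^1(x)-g_{k+1}^1(y)|\le C_R\bigl(h^{1/4}+h^{-1/4}|x-y|\bigr).
\end{equation}

\medskip\noindent
\textbf{Step 4: comparison of scales.}
Let $k+2r\le K$, $\tau=rh$ and $\Sigma=\sigma(x,i)$. By the semigroup property
of the Gaussian laws, $g_k^r(x)-g_k^{2r}(x)$ is the gradient \eqref{E-gauss},
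evaluated at $x$, for
\[
F(w)=V_{k+r}(w,i)-\Exp V_{k+2r}(w+\Sigma W_\tau,i).
\]
By \eqref{E-freeze}, $|F(w)|\le C(\tau+|w-x|^2)$. Hence
$|g_k^r(x)-g_k^{2r}(x)|\le C_R\sqrt{rh}$. Summing a geometric series, we obtain
\begin{equation}\label{E-dyadic}
|g_k^1(x)-g_k^r(x)|\le C_R\sqrt{rh}\qquad
\text{if $r$ is a power of $2$ and $k+r\le K$}.
\end{equation}

Choose $r\in\{1,2,4,\dots\}$ so that $\tau=rh$ lies in $[\sqrt h,2\sqrt h)$. The
hypothesis of the lemma ensures that $k+1+r\le K$. By \eqref{E-gauss},
\eqref{E-lip} and \eqref{E-timereg},
\begin{align*}
\bigl|\sigma(x,i)\transp g_k^r(x)-\sigma(y,i)\transp g_{k+1}^r(y)\bigr|
&\le\frac C\tau\,\Exp\Bigl[\bigl(\sqrt h+|x-y|(1+|W_\tau|)\bigr)|W_\tau|\Bigr]\\
&\le C\,\frac{\sqrt h+|x-y|}{\sqrt\tau}.
\end{align*}
Replacing $\sigma(y,i)$ by $\sigma(x,i)$ on the left costs at most $C|x-y|$,
since $g_{k+1}^r$ is bounded. Multiplying by the inverse of
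$\sigma(x,i)\transp$ then gives
\[
|g_k^r(x)-g_{k+1}^r(y)|\le C_R\bigl(h^{1/4}+h^{-1/4}|x-y|\bigr).
\]
Together with \eqref{E-dyadic} at $(k,x)$ and at $(k+1,y)$, this proves
\eqref{E-grad}. \qed

\end{document}
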